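# Optimal Dimension Dependence for Adversarial Linear MDPs with Aggregate Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider episodic linear Markov decision processes in which the transitions are unknown, the losses are adversarial, and only the total loss of each episode is revealed. Liu, Wei and Zhou (2026) obtained $\widetilde O(d^5H^{9/2}\sqrt K)$ expected regret in polynomial time, where $d$ is the feature dimension, $H$ the horizon and $K$ the number of episodes. We give a polynomial-time algorithm whose regret with $A$ actions is $\widetilde O(H^{5/2}\sqrt{dK\log A}+d^2H^3)$ with high probability. Up to logarithms, the leading term is optimal in $d$ and $K$ and within $\sqrt H$ of the known lower bound. We also obtain $\widetilde O(dH^{5/2}\sqrt K)$ regret for every $A$ and $K$. This improves the best previous bound even when the loss of every step is observed.

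The algorithm is a policy optimization method with no transition model. It evaluates well-covered actions by least squares on exchangeable blocks of recent episodes, and all other actions by replaying past policies.

## 1 Introduction

For adversarial linear Markov decision processes (MDPs) with unknown transitions and bandit feedback, the optimal dependence on $K$ is now known, but the dependence on $d$ is not. Liu, Wei and Zimmert (2024) reached $\sqrt K$ regret with an inefficient algorithm. Liu, Wei and Zhou (2026) reached it in polynomial time using only *aggregate feedback*, the total loss of each episode. With per-step feedback, Kulkarni et al. (2026) and Levy et al. (2026) gave efficient algorithms with smaller powers of $d$ and $H$.

We reduce the dependence on the dimension to $\sqrt d$, under aggregate feedback.

| Work | Feedback | Regret, up to logarithms | Efficient | High probability |
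|---|---|---|---|---|
| Liu, Wei and Zimmert (2024) | per-step | $d^{7/2}H^{7/2}\sqrt K$ | no | no |
| Liu, Wei and Zhou (2026) | aggregate | $d^5H^{9/2}\sqrt K$ | yes | no |
| Kulkarni et al. (2026) | per-step | $d^3H^4\sqrt K$ | yes | yes |
| Levy et al. (2026) | per-step | $(d^{3/2}H^{11/4}+d^{7/4}H^{9/4})\sqrt K$ | yes | yes |
| **Theorem 2.1** | aggregate | $H^{5/2}\sqrt{dK\log A}+d^2H^3$ | yes | yes |
| **Corollary 2.2** | aggregate | $dH^{5/2}\sqrt K$ | yes | yes |

Lancewicki and Mansour (2025) show that, under aggregate feedback and for large $K$, every algorithm has expected regret $\Omega(H^2\sqrt{nAK})$ on some tabular MDP with $n$ states per layer. One-hot features turn this into an $\Omega(H^2\sqrt{dK})$ bound with $d=nA$. Our powers of $d$ and $K$ therefore cannot be improved. We do not close the remaining gap of $\sqrt H$.

Our starting point is policy optimization with exploration bonuses (Luo et al., 2021). From Kulkarni et al. (2026) we take rejection sampling of trajectories across slowly changing policies. Levy et al. (2026) introduced dyadic blocks whose lengths are set from the previous period, normalization by the block's own data, and survival weights inside the returns. We use these as well, with three changes.

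First, each state-action pair chooses its own block length, and each length has its own randomly selected episodes. The policies used during a block then do not depend on that block's samples, and rejection sampling makes the sampled states exactly exchangeable. The estimate has negligible bias, and we never cover a class of policies or value functions.

Second, pairs that recent episodes do not cover are evaluated by replaying old policies. Only states that the *entire history* fails to cover are left to optimism. Historical coverage never decreases, so the comparator needs to be compensated just once per trajectory. This keeps all returns of order $H$ under aggregate feedback.

Third, each estimate is released to the policy at a bounded rate, as in the gradient clipping scheme of Elesedy and Hutter (2023). We show that this costs no more than the usual variance term. It also bounds the policy drift deterministically, as rejection sampling requires.

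Section 2 states the model and the result, and Section 3 presents the algorithm. Section 4 decomposes the regret, Section 5 analyzes the estimates and completes the proof, and Section 6 treats computation.

## 2 Preliminaries

The MDP has disjoint layers $\mathcal S_1,\dots,\mathcal S_{H+1}$, an action set $\mathcal A$ of size $A\ge2$, an initial state $s_1$, and an unknown kernel $P$ leading from each layer to the next. An oblivious adversary fixes losses $\ell_k(s,a)\in[0,1]$ for $k\in[K]$. In episode $k$ the learner executes a Markov policy $\widehat\pi_k$. It observes the trajectory $(S_{k,h},A_{k,h})_{h\le H}$ and the total $L_k=\sum_h\ell_k(S_{k,h},A_{k,h})$.

Let $\mathbb E^\pi$ denote expectation over a fresh trajectory $(S_h,A_h)_h$ of $\pi$, and let $V_k^\pi=\mathbb E^\pi\sum_h\ell_k(S_h,A_h)$. Fix a Markov policy $\pi^\star$ minimizing $\sum_kV_k^\pi$. The regret is
$$
\mathcal R_K=\sum_{k=1}^K\big(V_k^{\widehat\pi_k}-V_k^{\pi^\star}\big).
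$$

**Linear MDPs.** The assumptions are those of Liu, Wei and Zhou (2026). The learner knows features $\phi(s,a)\in\mathbb R^d$ with $\|\phi(s,a)\|_2\le1$. For $s\in\mathcal S_h$ and bounded $f:\mathcal S_{h+1}\to\mathbb R$,
$$
\ell_k(s,a)=\phi(s,a)^\top\theta_{k,h},\qquad Pf(s,a)=\phi(s,a)^\top w_h(f),
$$
where $\|\theta_{k,h}\|_2\le\sqrt d$ and $\|w_h(f)\|_2\le\sqrt d\|f\|_\infty$.

**Theorem 2.1 (Main result).** *For every $\delta\in(0,1)$, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$
\mathcal R_K=\widetilde O\big(H^{5/2}\sqrt{dK\log A}+d^2H^3\big).
$$
*It uses $\widetilde O(K^2H\operatorname{poly}(d,A))$ arithmetic operations. Taking $\delta=1/(2K)$ gives the same bound on $\mathbb E\mathcal R_K$.*

**Corollary 2.2.** *For every $A$ and $K$, a polynomial-time algorithm achieves $\mathcal R_K=\widetilde O(dH^{5/2}\sqrt K)$ with probability at least $1-\delta$.*

**Notation.** The symbol $\widetilde O$ hides powers of $\log(2dHK/\delta)$ and no dependence on $A$. We write $W^+$ for the pseudoinverse, $\operatorname{clip}_M$ for projection onto $[-M,M]$, and $\langle\pi,f\rangle(s)=\sum_a\pi(a|s)f(s,a)$. The history through episode $k$ is $\mathcal F_k$.

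We use one scalar concentration bound repeatedly. If $Z_1,\dots,Z_n$ are adapted and $Z_l\le\mu$ for a constant $\mu>0$, then for any $\Gamma>0$, with probability at least $1-e^{-\Gamma}$,
$$
\sum_lZ_l\le\sum_l\mathbb E\big[Z_l+Z_l^2/\mu\,\big|\,\text{past}\big]+\mu\Gamma. \tag{1}
$$
This follows from Markov's inequality and $e^y\le1+y+y^2$ for $y\le1$.

## 3 Algorithm Overview

Set
$$
\Gamma=\lceil20\log_2(2dHK/\delta)\rceil,\qquad \iota=\log A+\Gamma^2,\qquad R=7H,\qquad \rho=\sqrt{dH^3\iota/K}.
$$
If $\rho>1/2$, the theorem follows from $\mathcal R_K\le HK$, so assume $\rho\le1/2$. Let $J$ be the least positive integer with $2^J\ge\sqrt{dK/\iota}/H$. For a sufficiently large universal constant $C_\star$, put
$$
m=\Gamma2^J,\qquad p=\frac{1-\rho}{J+1},\qquad M_0=C_\star R^2m,\qquad \gamma=C_\star R^2\Big(\frac{H\iota}{\rho}+d\Gamma\Big).
$$
Then $2^J\le2\sqrt{dK/\iota}/H$, $J+1\le\Gamma$, $p\ge1/(2\Gamma)$ and $\Gamma^2\le K$.

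Episodes are grouped into *epochs* of length $m$. An incomplete last epoch adds at most $Hm$ to the regret, so the analysis assumes that all epochs are complete.

> **Algorithm 1. Policy optimization with exchangeable blocks and replay**
>
> Let $\pi_1$ be uniform, $D_0=0$, and $\Lambda_{1,h}=\Gamma I_d$ for all $h$. For $k=1,\dots,K$:
>
> 1. Draw a type for episode $k$ and play the corresponding policy.
> 2. Compute the bonuses (3) and (4) and the returns (5).
> 3. For each block ending at $k$, form the estimate (6) or (7).
> 4. Release the estimates by (8) and obtain $\pi_{k+1}$ from (9).

Functions of the state are evaluated only when needed (Section 6).

**Step 1. Collect data.** Independently of the past, an episode is a *replay* with probability $\rho$. It has each of the *types* $0,1,\dots,J$ with probability $p$, and episodes of these types execute $\pi_k$.

For $s\in\mathcal S_h$, let $(a_k^{+}(s),a_k^{-}(s))$ maximize $\|\phi(s,a)-\phi(s,a')\|_{\Lambda_{k,h}^{-1}}$, with ties broken in a fixed order. Put
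$$
z_k(s)=\tfrac12\big(\phi(s,a_k^+(s))-\phi(s,a_k^-(s))\big).
$$
After an episode of type 0, set $\Lambda_{k+1,h}=\Lambda_{k,h}+z_k(S_{k,h})z_k(S_{k,h})^\top$. Other episodes leave these matrices unchanged.

A replay draws a layer $h\in[H]$, an index $l\in[k]$ and a sign $\varsigma$, uniformly and independently. It follows $\pi_l$ before layer $h$, plays $a_l^{\varsigma}(S_{k,h})$ at layer $h$, and follows $\pi_k$ afterwards.

Epoch $\tau\ge2$ has the reference policy $\bar\pi_\tau=\pi_{(\tau-2)m+1}$, and $\bar\pi_1=\pi_1$. Define
$$
x_\tau(s,a)=\phi(s,a)-\sum_{a'}\bar\pi_\tau(a'|s)\phi(s,a'),\qquad
C_\tau(s)=\sum_a\bar\pi_\tau(a|s)\,x_\tau(s,a)x_\tau(s,a)^\top .
$$
An episode $k$ of type 0 in epoch $\tau-1$, or of type $j\ge1$ in epoch $\tau$, is *accepted at layer $h$* by a fresh coin with probability
$$
\frac13\prod_{h'\le h}\frac{\bar\pi_\tau(A_{k,h'}|S_{k,h'})}{\pi_k(A_{k,h'}|S_{k,h'})}. \tag{2}
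$$
For an interval $I$ in the corresponding epoch, let $\mathcal N_h^j(I)$ be its set of type-$j$ episodes accepted at layer $h$. Let $W_h^j(I)=\sum_{k\in\mathcal N_h^j(I)}C_\tau(S_{k,h})$.

**Step 2. Choose block lengths and bonuses.** A matrix $W$ *covers* $(s,a)$ in epoch $\tau$ if $x_\tau(s,a)x_\tau(s,a)^\top\preceq W$. For each $j\in[J]$, split the first $\Gamma2^j$ episodes of epoch $\tau-1$ into $\Gamma$ intervals of length $2^j$. For $s\in\mathcal S_h$, the *scale* $j_\tau(s,a)$ is the least $j$ such that $W_h^0(I)$ covers $(s,a)$ for all $\Gamma$ of these intervals. It is $\infty$ if no such $j$ exists or if $\tau=1$.

A pair of finite scale $j$ splits epoch $\tau$ into consecutive *blocks* of length $\Gamma2^j$. A pair of scale $\infty$ uses blocks of length 1. For $k$ in epoch $\tau$ and $s\in\mathcal S_h$, define
$$
b_k(s,a)=\min\{1,2^{j_\tau(s,a)-J}\},\qquad \beta_k(s,a)=b_k(s,a)+\langle\pi_k,b_k\rangle(s), \tag{3}
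$$
$$
c_k(s)=\gamma\|z_k(s)\|^2_{\Lambda_{k,h}^{-1}},\qquad \kappa_k(s)=\min\{1,c_k(s)/H\}. \tag{4}
$$
These functions are $\mathcal F_{k-1}$-measurable. Both $c_k(s)$ and $\kappa_k(s)$ are nonincreasing in $k$. The return at layer $h$ is
$$
Y_{k,h}=L_k-\sum_{h'>h}\beta_k(S_{k,h'},A_{k,h'})-4H\Big(1-\prod_{h'>h}\big(1-\kappa_k(S_{k,h'})\big)\Big). \tag{5}
$$
It uses only aggregate feedback, and $|Y_{k,h}|\le R$.

**Step 3. Estimate advantages.** Fix $s\in\mathcal S_h$, an action $a$, and a block $I$ of this pair in epoch $\tau$. Write $x=x_\tau(s,a)$. If the scale is $j<\infty$, put $\mathcal N=\mathcal N_h^j(I)$ and $W=W_h^j(I)$, and set
$$
G_I(s,a)=\frac{3|\mathcal N|}{p}\,\mathbf 1\{xx^\top\preceq W\}\;x^\top W^+\sum_{k\in\mathcal N}x_\tau(S_{k,h},A_{k,h})\,Y_{k,h}. \tag{6}
$$
If the scale is $\infty$ and $I=\{k\}$, set
$$
G_I(s,a)=\frac{pkH}{\rho}\,\mathbf 1\{k\text{ is a replay at layer }h\text{ with }l<k\}\;x^\top\Lambda_{k,h}^{-1}z_l(S_{k,h})\,\varsigma Y_{k,h}. \tag{7}
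$$

**Step 4. Release the estimates and update.** Let
$$
M_k(s)=M_0+\frac1{100\iota}\sum_{l\le k}\min\{1,c_l(s)\}.
$$
If a block $I$ of $(s,a)$ starts at $i$ and ends at $k$, put $\widehat G_k(s,a)=\operatorname{clip}_{M_i(s)}G_I(s,a)$. At all other times put $\widehat G_k(s,a)=0$. Separately for each pair, compute the released amount $g_k$ and the stored amount $D_k$:
$$
g_k=\operatorname{clip}_{4R}(D_{k-1}+\widehat G_k),\qquad D_k=\operatorname{clip}_{M_k(s)}(D_{k-1}+\widehat G_k-g_k). \tag{8}
$$
Finally, minimizing over distributions $\pi$ on $\mathcal A$ with $\min_a\pi(a)\ge1/(AK)$, set
$$
\pi_{k+1}(\cdot|s)=\arg\min_{\pi}\Big\{\frac{\langle\pi,(g_k-\beta_k)(s,\cdot)\rangle}{20M_k(s)}+\mathrm{KL}\big(\pi\,\|\,\pi_k(\cdot|s)\big)\Big\}. \tag{9}
$$

**Lemma 3.1 (Drift).** *On every sample path, $|\log\pi_{k+1}(a|s)-\log\pi_k(a|s)|\le R/(2M_k(s))$. For $k$ in epoch $\tau-1$ or $\tau$, the likelihood ratio of any partial trajectory under $\pi_k$ and $\bar\pi_\tau$ lies in $[1/3,3]$. In particular, (2) is a probability.*

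*Proof.* The minimizer in (9) has the form $\max\{1/(AK),\pi_k(a|s)y_a\}$, with $y_a\propto\exp(-(g_k-\beta_k)(s,a)/(20M_k(s)))$. Both policies sum to one, so $\min_ay_a\le1\le\max_ay_a$. The entries of $g_k-\beta_k$ differ by at most $9R$, which gives the first claim. Over $2m$ episodes and $H$ layers the log ratio changes by at most $HmR/M_0\le1$. ∎

## 4 Regret Decomposition and Bonus Design

The bonus $\beta_k$ pays for poor recent coverage. It may fluctuate, but it is at most 2 per step. The quantity $\kappa_k$ pays for poor historical coverage. It acts as a stopping probability, with a single reward of $4H$ on stopping.

For $s\in\mathcal S_h$, define
$$
U_k(s)=\mathbb E^{\pi_k}\Big[\sum_{h'\ge h}(\ell_k-\beta_k)(S_{h'},A_{h'})\,\Big|\,S_h=s\Big],\qquad
F_k(s)=1-\mathbb E^{\pi_k}\Big[\prod_{h'\ge h}(1-\kappa_k(S_{h'}))\,\Big|\,S_h=s\Big].
$$
Both vanish on $\mathcal S_{H+1}$. Let $\widetilde V_k=U_k-4HF_k$ and $Q_k=\ell_k+P\widetilde V_k$. Then $Q_k\in[-6H,H]$. On layer $h$ we have $Q_k=\phi^\top q_{k,h}$ for an $\mathcal F_{k-1}$-measurable vector with $\|q_{k,h}\|_2\le R\sqrt d$.

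If episode $k$ follows $\pi_k$ after layer $h$, then, given everything up to the choice of $A_{k,h}$,
$$
Y_{k,h}\ \text{ has mean }\ \sum_{h'<h}\ell_k(S_{k,h'},A_{k,h'})+Q_k(S_{k,h},A_{k,h}). \tag{10}
$$
As Lancewicki and Mansour (2025) observed, the earlier losses do not depend on the current action. The centering in (6) and the sign in (7) remove them. Both estimates target the block sum of the *advantage*
$$
\alpha_k(s,a)=x_\tau(s,a)^\top q_{k,h}\in[-R,R].
$$

Define the local regret $r_k=\langle\pi_k,Q_k-\beta_k\rangle-\langle\pi^\star,Q_k\rangle$, which is at most $R$. Along a trajectory, let $\omega_{k,h}=\prod_{h'\le h}(1-\kappa_k(S_{h'}))$.

**Lemma 4.1 (Decomposition).** *For every $k$,*
$$
\widetilde V_k(s_1)-V_k^{\pi^\star}\le\mathbb E^{\pi^\star}\Big[\sum_h\omega_{k,h}r_k(S_h)-3H(1-\omega_{k,H})\Big], \tag{11}
$$
$$
V_k^{\pi_k}-\widetilde V_k(s_1)\le\sum_h\mathbb E^{\pi_k}\big[2b_k(S_h,A_h)+4c_k(S_h)\big]. \tag{12}
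$$

*Proof.* The definitions give $\widetilde V_k=\kappa_k(U_k-4H)+(1-\kappa_k)\langle\pi_k,Q_k-\beta_k\rangle$. Let $V^\star\ge0$ be the value function of $\pi^\star$ under $\ell_k$. Since $U_k\le H$,
$$
\widetilde V_k-V^\star\le-3H\kappa_k+(1-\kappa_k)\big(r_k+\langle\pi^\star,P(\widetilde V_k-V^\star)\rangle\big).
$$
Unrolling this and using $\sum_h\omega_{k,h-1}\kappa_k(S_h)=1-\omega_{k,H}$ proves (11). For (12), use $\langle\pi_k,\beta_k\rangle=2\langle\pi_k,b_k\rangle$ and $HF_k(s_1)\le\sum_h\mathbb E^{\pi_k}c_k(S_h)$. ∎

The weights $\omega_{k,h}$ are nondecreasing in $k$. It is therefore enough to bound the local regret on every final segment of episodes. Put $B=100\iota M_0+K/m$, and call a state $s$ *good* if
$$
\sum_{k=t}^K\big(r_k(s)-c_k(s)\big)\le B+\sum_{k=1}^K\min\{1,c_k(s)\}\qquad\text{for all }t\in[K]. \tag{13}
$$
Let $\mathcal E$ be the event in Lemma 5.3 below. Appendix B proves the next lemma from the estimates of Sections 5.1 and 5.2.

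**Lemma 4.2 (Local regret).** *For each fixed $s$, $\ \mathbb P(\mathcal E\cap\{s\text{ is not good}\})\le2K^22^{-\Gamma}$.*

**Lemma 4.3 (Optimism).** *With probability at least $1-\delta/2$, $\ \sum_k(\widetilde V_k(s_1)-V_k^{\pi^\star})\le HB+1$.*

*Proof.* Consider a trajectory whose states are all good. The sequence $(\omega_{k,h})_k$ is a nonnegative combination of indicators of final segments, with total weight at most 1. Hence (13) gives
$$
\sum_k\omega_{k,h}r_k(S_h)\le B+\sum_k\big(\omega_{k,h}c_k(S_h)+\min\{1,c_k(S_h)\}\big).
$$
Since $(1-\kappa_k)c_k\le H\kappa_k$, we have $\sum_h\omega_{k,h}c_k(S_h)\le H(1-\omega_{k,H})$. Since $\min\{1,y\}\le2(1-e^{-y})$ for $y\ge0$, we also have
$$
\sum_h\min\{1,c_k(S_h)\}\le H\min\Big\{1,\sum_h\kappa_k(S_h)\Big\}\le2H(1-\omega_{k,H}).
$$
Thus the bracket in (11), summed over $k$, is at most $HB$ on this trajectory. On any trajectory it is at most $HRK$.

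Let $\chi$ be the probability that a trajectory of $\pi^\star$ meets a state that is not good. The law of this trajectory does not depend on the learner's run, so Lemma 4.2 gives $\mathbb E[\chi\mathbf 1_{\mathcal E}]\le2HK^22^{-\Gamma}$. By Markov's inequality and $\mathbb P(\mathcal E)\ge1-\delta/4$, we have $\chi\le1/(HRK)$ with probability at least $1-\delta/2$. ∎

## 5 From trajectories to advantage estimates

For a block $I$ of $(s,a)$ with first episode $i$ and length $n$, write
$$
\Delta_I=\Big|\mathbb E\Big[G_I(s,a)-\sum_{k\in I}\alpha_k(s,a)\,\Big|\,\mathcal F_{i-1}\Big]\Big|,\qquad
v_I=\max\big\{n^2R^2,\ \mathbb E[G_I(s,a)^2\mid\mathcal F_{i-1}]\big\}.
$$
This section bounds both quantities, as well as the cost of the bonuses.

### 5.1 Least squares on exchangeable blocks

**Lemma 5.1 (Scales).** *Fix $\tau\ge2$ and $h$, and condition on $\mathcal F_{(\tau-2)m}$.*

*(a) Fix a pair $(s,a)$ in layer $h$, an index $j\in[J]$, and an interval $I$ of length $\Gamma2^j$ in epoch $\tau$. The probability that $j_\tau(s,a)=j$ and $W_h^j(I)$ does not cover $(s,a)$ is at most $4^{-\Gamma}$.*

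*(b) For $k$ in epoch $\tau$, let $\bar b_{\tau,h}=\mathbb E^{\bar\pi_\tau}b_k(S_h,A_h)$. Its conditional mean is at most $26\Gamma^3d\,2^{-J}$.*

*Proof.* Consider type 0 in epoch $\tau-1$ and type $j$ in epoch $\tau$. Let $X_k=C_\tau(S_{k,h})$ if episode $k$ has this type and is accepted at layer $h$, and let $X_k=0$ otherwise. By (2), given $\mathcal F_{k-1}$, the matrix $X_k$ is $C_\tau(S_h)$ for a trajectory of $\bar\pi_\tau$ with probability $p/3$, and zero otherwise. This law is determined by $\mathcal F_{(\tau-2)m}$, so the $X_k$ are i.i.d. under our conditioning.

(a) Let $y$ be the probability that a sum of $2^j$ such matrices covers $(s,a)$. The event requires $\Gamma$ successes in epoch $\tau-1$ and $\Gamma$ failures in $I$. Its probability is at most $y^\Gamma(1-y)^\Gamma\le4^{-\Gamma}$.

(b) Let $W$ be a sum of $n$ such matrices and let $X$ be one more. By symmetry,
$$
\mathbb E\operatorname{tr}\big((W+X)^+X\big)=\frac{\mathbb E\operatorname{rank}(W+X)}{n+1}\le\frac dn.
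$$
Draw $(S_h,A_h)$ independently from $\bar\pi_\tau$. Put $C=C_\tau(S_h)$, $x=x_\tau(S_h,A_h)$ and $W'=W+C$. Then $x$ lies in the range of $W'$, and
$$
\mathbb E[x^\top W'^+x]=\mathbb E\operatorname{tr}(W'^+C)\le\frac{3d}{pn}.
$$
Except with probability $12d/(pn)$, both $x^\top W'^+x$ and $\operatorname{tr}(W'^+C)$ are at most $1/2$. In that case $C\preceq W'/2$, and so $xx^\top\preceq W'/2\preceq W$.

A union bound over the $\Gamma$ intervals gives $\mathbb P(j_\tau(S_h,A_h)>j)\le12\Gamma d/(p2^j)$. The claim follows from
$$
b_k=2^{1-J}+\sum_{j=1}^{J-1}2^{j-J}\mathbf 1\{j_\tau>j\},
$$
together with $J\le\Gamma$ and $1/p\le2\Gamma$. ∎

**Lemma 5.2 (Block estimate).** *For a block of finite scale $j$, let $\epsilon_I$ be the probability, given $\mathcal F_{i-1}$, that $W_h^j(I)$ does not cover $(s,a)$. Then*
$$
\Delta_I\le\frac{3nR}{p}\,\epsilon_I,\qquad v_I\le16n^2R^2.
$$

*Proof.* Condition on $\mathcal F_{i-1}$, on the types of all episodes in $I$, and on all data from the episodes of $I$ whose type is not $j$. The algorithm first uses the type-$j$ data of $I$ after the last episode of $I$ has been played. Hence $\pi_k,\beta_k,\kappa_k$ and $q_{k,h}$ are now fixed for all $k\in I$. For the same reason, the type-$j$ episodes are conditionally independent trajectories of their policies $\pi_k$.

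Condition also on $\mathcal N$, and let $N=|\mathcal N|$. By (2), the accepted trajectories are independent, follow $\bar\pi_\tau$ through layer $h$, and follow $\pi_k$ afterwards. In particular, their layer-$h$ states are i.i.d.

Finally, condition on the multiset $\{s^1,\dots,s^N\}$ of these states. This fixes $W$, and the states are assigned to the episodes of $\mathcal N$ by a uniformly random bijection. Suppose that $N\ge1$ and $xx^\top\preceq W$, since otherwise $G_I=0$. Then $y=W^+x$ satisfies $Wy=x$ and $y^\top Wy\le1$. Let
$$
T=\sum_{k\in\mathcal N}y^\top x_\tau(S_{k,h},A_{k,h})Y_{k,h},\qquad a_{kl}=y^\top C_\tau(s^l)q_{k,h}.
$$

Given the bijection $k\mapsto l(k)$, the summands of $T$ are independent. By (10) and the centering of $x_\tau$, their means are $a_{k,l(k)}$. Their second moments sum to at most $R^2y^\top Wy\le R^2$. Averaging over the bijection gives
$$
\mathbb ET=\frac1N\sum_{k,l}a_{kl}=\frac1N\sum_{k\in\mathcal N}y^\top Wq_{k,h}=\frac1N\sum_{k\in\mathcal N}\alpha_k(s,a). \tag{14}
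$$

For $N\ge2$, the variance of $\sum_ka_{k,l(k)}$ equals $\frac1{N-1}$ times the squared Frobenius norm of the doubly centered array (Hoeffding, 1951). It is therefore at most $\frac1{N-1}\sum_{k,l}a_{kl}^2$. By Cauchy–Schwarz,
$$
a_{kl}^2\le\big(y^\top C_\tau(s^l)y\big)\big(q_{k,h}^\top C_\tau(s^l)q_{k,h}\big)\le R^2\,y^\top C_\tau(s^l)y.
$$
So this variance is at most $2R^2$, and for $N=1$ it is zero. Adding the two variances and the squared mean gives $\mathbb ET^2\le4R^2$.

Now condition only on $\mathcal F_{i-1}$. The count $N$ is binomial with parameters $n$ and $p/3$, and $n\ge2\Gamma\ge1/p$. Therefore
$$
\mathbb E[G_I^2\mid\mathcal F_{i-1}]\le4R^2(n^2+3n/p)\le16n^2R^2.
$$
By (14), $G_I$ has the same conditional mean as $\mathbf 1\{xx^\top\preceq W\}\frac3p\sum_{k\in\mathcal N}\alpha_k$. Removing the indicator changes this mean by at most $3nR\epsilon_I/p$. What remains has the conditional mean of $\sum_{k\in I}\alpha_k$, because $\alpha_k$ is $\mathcal F_{k-1}$-measurable and $\mathbb P(k\in\mathcal N\mid\mathcal F_{k-1})=p/3$. ∎

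### 5.2 Replaying past policies

Let $\Sigma_{k,h}=p\sum_{l<k}\mathbb E^{\pi_l}[z_l(S_h)z_l(S_h)^\top]$. Appendix C proves that $\Lambda_{k,h}$ approximates this matrix.

**Lemma 5.3 (Historical covariance).** *There is an event $\mathcal E$ of probability at least $1-\delta/4$ on which, for all $k$ and $h$,*
$$
\Sigma_{k,h}\preceq2\Lambda_{k,h},\qquad \|(\Sigma_{k,h}-\Lambda_{k,h})q_{k,h}\|_{\Lambda_{k,h}^{-1}}=O(R\sqrt{d\Gamma}).
$$
*The implied constant does not depend on $C_\star$.*

**Lemma 5.4 (Replay estimate).** *On $\mathcal E$, every block $I=\{k\}$ of scale $\infty$ satisfies*
$$
2\Delta_I+\frac{26v_I}{M_k(s)}\le\frac{1+c_k(s)}2.
$$

*Proof.* Write $c=c_k(s)$, and drop the indices $k,h$ from $\Lambda$, $\Sigma$ and $q$. The vector $x$ is an average of feature differences at $s$, so $\|x\|^2_{\Lambda^{-1}}\le4c/\gamma$.

In a replay at layer $h$, (10) shows that $\varsigma Y_{k,h}$ has mean $z_l(S_{k,h})^\top q$ given $l$ and $S_{k,h}$. Hence
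$$
\mathbb E[G_I\mid\mathcal F_{k-1}]=x^\top\Lambda^{-1}\Sigma q,\qquad
\mathbb E[G_I^2\mid\mathcal F_{k-1}]\le\frac{kHR^2}{\rho}\,x^\top\Lambda^{-1}\Sigma\Lambda^{-1}x.
$$
On $\mathcal E$, the definition of $\gamma$ now gives $\Delta_I=O(\sqrt{c/C_\star})$ and $v_I\le R^2+8kc/(C_\star\iota)$.

Because $c_l(s)$ is nonincreasing in $l$, we have $M_k(s)\ge M_0+k\min\{1,c\}/(100\iota)$. Thus $v_I/M_k(s)\le(1+800\max\{1,c\})/C_\star$. Taking $C_\star$ large proves the claim. ∎

### 5.3 Final Regret Bound

*Proof of the regret bound in Theorem 2.1.* Three costs remain beyond Lemma 4.3. Each is bounded by (1), and the $2H+1$ applications fail with total probability less than $\delta/2$.

*Replays.* There are at most $2\rho K+\Gamma$ replays. Replacing $\widehat\pi_k$ by $\pi_k$ therefore changes the regret by at most $H(2\rho K+\Gamma)$.

*Recent coverage.* The variable $\bar b_{\tau,h}\in[0,1]$ is $\mathcal F_{(\tau-1)m}$-measurable. Lemma 3.1, Lemma 5.1(b) and (1) give, for each $h$,
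$$
\sum_k\mathbb E^{\pi_k}b_k(S_h,A_h)\le m+3m\sum_{\tau\ge2}\bar b_{\tau,h}=\widetilde O(m+dK/m).
$$

*Historical coverage.* Let $Z_k=\mathbf 1\{k\text{ has type }0\}\|z_k(S_{k,h})\|^2_{\Lambda_{k,h}^{-1}}$, which lies in $[0,1]$. Since $\det\Lambda_{k+1,h}=(1+Z_k)\det\Lambda_{k,h}$, we have $\sum_kZ_k\le2d\log(1+K)$. Applying (1) to $-Z_k$ with $\mu=2$ yields
$$
\sum_k\mathbb E^{\pi_k}c_k(S_h)=\frac\gamma p\sum_k\mathbb E[Z_k\mid\mathcal F_{k-1}]\le\frac\gamma p\Big(2\sum_kZ_k+4\Gamma\Big)=\widetilde O(d\gamma).
$$

Combining these bounds with (12) and Lemma 4.3, with probability at least $1-\delta$,
$$
\mathcal R_K=\widetilde O\Big(H^3\iota m+\frac{dHK}{m}+\rho HK+\frac{dH^4\iota}{\rho}+d^2H^3\Big).
$$
The first two terms are $\widetilde O(H^2\sqrt{dK\iota})$. The next two both equal $H^{5/2}\sqrt{dK\iota}$. Since $\iota=\widetilde O(\log A)$, the bound follows. ∎

## 6 Computation

The algorithm stores the matrices $\Lambda_{k,h}^{-1}$ and $W_h^j(I)$, together with the vectors that multiply $x^\top$ in (6) and (7). These are $\widetilde O(KH)$ objects of size $O(d^2)$, and none depends on the pair being evaluated.

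Given these objects, the recursion for $j_\tau,\beta_k,c_k,M_k,D_k$ and $\pi_k$ at a state $s$ involves only the features at $s$. When the learner visits $s$, it runs this recursion from episode 1 to the present. One step needs a maximization over pairs of actions, matrix operations in dimension $d$, and the projection (9), which can be computed by sorting. A visit therefore costs $\widetilde O(K\operatorname{poly}(d,A))$ real-arithmetic operations. There are $KH$ visits, which completes the proof of Theorem 2.1.

*Proof of Corollary 2.2.* At each state, greedily retain a maximal set of actions whose features are more than $1/K$ apart. At most $(3K)^d$ actions remain. Pad this set with duplicates to size $A'=\min\{A,(3K)^d\}$, and run Algorithm 1 on the resulting linear MDP.

In the original MDP, the optimal $Q$-function for the loss $\sum_k\ell_k$ is linear in $\phi$, with coefficient norm at most $HK\sqrt d$. Replace each optimal action by a retained action within distance $1/K$. This raises the comparator's total loss by at most $H\sqrt d$ per layer.

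Finally, $\log A'=\widetilde O(d)$. Since the regret never exceeds $HK$, the additive term can be replaced by $\min\{HK,d^2H^3\}\le dH^2\sqrt K$. ∎

## Appendix A. Related Work

### A.1 Adversarial linear MDPs

With full information, $\sqrt K$ regret was obtained by Sherman et al. (2024) and sharpened by Cassel and Rosenberg (2024). With bandit feedback, Liu, Wei and Zimmert (2024) and Liu, Wei and Zhou (2026) reduce the problem to a linear bandit over expected policy features. Kulkarni et al. (2026) and Levy et al. (2026) use policy optimization and are the closest to our method. The $\Omega(dH^{3/2}\sqrt K)$ lower bound of Zhou et al. (2021) uses exponentially many actions in $d$, so it is consistent with Theorem 2.1.

Several of our components have older origins:

- Rewarding arrival at an unknown state goes back to Brafman and Tennenholtz (2002). Cassel and Rosenberg (2024) use a soft version in linear MDPs.
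- Agarwal et al. (2020) roll in with a mixture of past policies.
- Zanette et al. (2021) replay a sequence of uncertainty-maximizing action rules.
- Restricting the simplex to obtain regret bounds on intervals is due to Herbster and Warmuth (2001).

### A.2 Aggregate feedback

Cohen et al. (2021) introduced the adversarial tabular problem. With $n$ states per layer and unknown transitions, Lancewicki and Mansour (2025) obtain the leading term $H^3n\sqrt{AK}$, and Levy et al. (2026) obtain $H^{13/4}\sqrt{nAK}$. Theorem 2.1 lowers the leading term to $H^{5/2}\sqrt{nAK}$, with an additive term $n^2A^2H^3$. For linear MDPs with stochastic losses, Cassel et al. (2024) obtain $\widetilde O(\sqrt{d^5H^7K})$.

## Appendix B. Omitted Proofs in Section 4

Fix a state $s$ and suppress it from the notation. The sequence $M_k$ is nondecreasing, its increments are at most 1, and $|D_k|\le M_k$.

### B.1 The cost of releasing estimates slowly

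Fix an action $a$, and let $(u_k,\sigma)$ be either $(\pi_k(a),+1)$ or $(\pi^\star(a),-1)$. By Lemma 3.1, $|u_{k+1}-u_k|\le Ru_k/M_k$. For each block $I$ of $(s,a)$, define
$$
Z_I=\sum_{k\in I}\Big[\zeta_k(\widehat G_k-\alpha_k)+\frac{u_k\widehat G_k^2}{2M_k}\Big],\qquad
\zeta_k=u_k\Big(\frac{D_{k-1}}{M_k}-\sigma\Big).
$$

**Lemma B.1.** *If $t$ starts an epoch, then on every sample path*
$$
\sigma\sum_{k=t}^Ku_k(\alpha_k-g_k)\le3(u_t+u_K)M_K+\sum_{I\subseteq[t,K]}Z_I.
$$

*Proof.* Sums run over $t\le k\le K$. Let $O_k=D_{k-1}+\widehat G_k-g_k-D_k$ be the amount discarded in (8). Put
$$
\Xi=\sum_k\frac{Ru_k|D_k|}{M_k},\qquad \Omega=\sum_ku_k|O_k|.
$$
Since $\widehat G_k-g_k=D_k-D_{k-1}+O_k$, summation by parts gives
$$
\sigma\sum_ku_k(\widehat G_k-g_k)\le(u_t+u_K)M_K+\Xi+\Omega. \tag{15}
$$

The numbers $g_k,D_k,O_k$ have a common sign. Moreover, $|g_k|=4R$ when $D_k\ne0$, and $|D_k|=M_k$ when $O_k\ne0$. Squaring the identity $g_k+D_k+O_k=D_{k-1}+\widehat G_k$ therefore gives
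$$
8R|D_k|+2M_k|O_k|\le D_{k-1}^2-D_k^2+2D_{k-1}\widehat G_k+\widehat G_k^2.
$$
Multiply by $u_k/(2M_k)$ and sum by parts. Using $u_{k+1}/M_{k+1}-u_k/M_k\le Ru_k/M_k^2$ and $D_k^2\le M_k|D_k|$, we get
$$
4\Xi+\Omega\le\frac{u_tM_K}{2}+\frac\Xi2+\sum_k\frac{u_k}{M_k}\Big(D_{k-1}\widehat G_k+\frac{\widehat G_k^2}{2}\Big). \tag{16}
$$
Finally, $|\alpha_k|\le R$ and $u_k\le2u_{k-1}$ imply
$$
\sum_k\frac{u_k}{M_k}D_{k-1}\alpha_k\le Ru_t+2\Xi. \tag{17}
$$
Add (15), (16) and (17). The terms $\Omega$ cancel, and $\Xi$ has net coefficient $-1/2$ on the right. Subtracting $\sigma\sum_ku_k(\widehat G_k-\alpha_k)$ from both sides and using $R\le M_K$ proves the lemma. ∎

**Lemma B.2.** *For a block $I$ with first episode $i$,*
$$
|Z_I|\le9u_iM_i,\qquad
\mathbb E[Z_I\mid\mathcal F_{i-1}]\le u_i\Big(2\Delta_I+\frac{17v_I}{M_i}\Big),\qquad
\mathbb E[Z_I^2\mid\mathcal F_{i-1}]\le81u_i^2v_I.
$$

*Proof.* Let $n=|I|$, so that $nR\le M_i$. Let $\widehat G$ be the clipped estimate delivered at the end of $I$. For $k\in I$, Lemma 3.1 gives $u_i/2\le u_k\le2u_i$ and $|u_k-u_i|\le nRu_i/M_i$. Since $|\zeta_k|\le2u_k$ and $|\widehat G|\le M_i$,
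$$
|Z_I|\le u_i\big(5|\widehat G|+4nR\big).
$$
This proves the first and third bounds.

No estimate arrives before the end of $I$, so $|D_{k-1}-D_{i-1}|\le4nR$ for $k\in I$. Also $M_k-M_i\le n$. It follows that $|\zeta_k-\zeta_i|\le7nRu_i/M_i$, and hence
$$
Z_I\le\zeta_i\Big(\widehat G-\sum_{k\in I}\alpha_k\Big)+\frac{7nRu_i}{M_i}\big(|\widehat G|+nR\big)+\frac{u_i\widehat G^2}{M_i}.
$$
The coefficient $\zeta_i$ is $\mathcal F_{i-1}$-measurable, and $|\widehat G-G_I|\le G_I^2/M_i$. The three terms therefore have conditional means at most $2u_i(\Delta_I+v_I/M_i)$, $14u_iv_I/M_i$ and $u_iv_I/M_i$, respectively. ∎

### B.2 Proof of Lemma 4.2

The difference $Q_k-\alpha_k$ does not depend on the action, and $\langle\pi^\star,\beta_k\rangle=\langle\pi_k+\pi^\star,b_k\rangle$. Therefore
$$
r_k=\langle\pi_k-\pi^\star,g_k-\beta_k\rangle+\langle\pi_k-\pi^\star,\alpha_k-g_k\rangle-\langle\pi_k+\pi^\star,b_k\rangle. \tag{18}
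$$
Assume first that $t$ starts an epoch.

**Mirror descent.** Let $\pi^\circ=(1-1/K)\pi^\star+1/(AK)$, which is feasible in (9). The optimality condition for (9) and Pinsker's inequality give
$$
\langle\pi_k-\pi^\circ,g_k-\beta_k\rangle\le20M_k\big(\mathrm{KL}(\pi^\circ\|\pi_k)-\mathrm{KL}(\pi^\circ\|\pi_{k+1})\big)+\frac{(5R)^2}{40M_k}.
$$
Each divergence is at most $\log(AK)\le\iota$, and $M_k$ is nondecreasing. Summing and passing from $\pi^\circ$ to $\pi^\star$ yields
$$
\sum_{k=t}^K\langle\pi_k-\pi^\star,g_k-\beta_k\rangle\le20\iota M_K+K/m+9R. \tag{19}
$$

**Concentration.** Write $\sum^*$ for the sum over all actions, both choices of $(u,\sigma)$, and all blocks of the action inside $[t,K]$. Lemma B.1 gives
$$
\sum_{k=t}^K\langle\pi_k-\pi^\star,\alpha_k-g_k\rangle\le12M_K+\sum\nolimits^*Z_I. \tag{20}
$$

Each scale $j\in[J]\cup\{\infty\}$ defines a deterministic partition of $[t,K]$ into intervals. For one such interval $I$, let $Z_I^{(j)}$ be the sum of $Z_I$ over the actions whose scale in that epoch is $j$, and over both choices of $(u,\sigma)$. This set of actions is $\mathcal F_{i-1}$-measurable, and the weights $u_i$ sum to at most 2. By Lemma B.2 and Cauchy–Schwarz,
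$$
|Z_I^{(j)}|\le18M_i,\qquad \mathbb E\big[(Z_I^{(j)})^2\mid\mathcal F_{i-1}\big]\le162\sum u_iv_I,
$$
where the last sum runs over the same actions and choices.

Apply (1) with parameter $18\mu$ to the sequence $Z_I^{(j)}\mathbf 1\{M_i\le\mu\}$. Do this for every $j$, every epoch start $t$, and every $\mu\in\{2^lM_0:0\le l<\Gamma\}$. There are at most $K\Gamma^2\le K^2$ applications. Since $M_K\le M_0+K$, one value of $\mu$ lies in $[M_K,2M_K]$. Using this value and summing over $j$, we obtain, except with probability $K^2e^{-\Gamma}$,
$$
\sum\nolimits^*Z_I\le\sum\nolimits^*u_i\Big(2\Delta_I+\frac{26v_I}{M_i}\Big)+36\iota M_K. \tag{21}
$$

**Payment by the bonuses.** At scale $\infty$ we have $b_k=1$. By Lemma 5.4, on $\mathcal E$ such a block contributes at most $\frac12u_k(b_k+c_k)$ to the right side of (21).

At a finite scale we have $b_k=n/m$. By Lemma 5.2 and $u_i\le2u_k$,
$$
\frac{26u_iv_I}{M_i}\le\frac{416}{C_\star}\,u_i\,\frac{n^2}{m}\le\frac12\sum_{k\in I}u_kb_k .
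$$
Let $\mathrm{Err}$ be the sum of $2u_i\Delta_I$ over all actions, both choices of $(u,\sigma)$, and all blocks of finite scale. In epoch $\tau$, the two weights of action $a$ sum to at most $3\bar\pi_\tau(a)+\pi^\star(a)$. This bound is $\mathcal F_{(\tau-2)m}$-measurable and sums to 4 over $a$. Lemmas 5.1(a) and 5.2 then give
$$
\mathbb E[\mathrm{Err}]\le JK\cdot\frac{6R}{p}\cdot4\cdot4^{-\Gamma}\le2^{-\Gamma}.
$$
Hence $\mathrm{Err}\le1$ except with probability $2^{-\Gamma}$.

On $\mathcal E$ and outside the two exceptional events, (20) and (21) become
$$
\sum_{k=t}^K\langle\pi_k-\pi^\star,\alpha_k-g_k\rangle\le48\iota M_K+1+\sum_{k=t}^K\Big(\tfrac12\langle\pi_k+\pi^\star,b_k\rangle+c_k\Big).
$$
Substitute this and (19) into (18). If $t$ does not start an epoch, the remaining episodes of its epoch add at most $mR$. For every $t$ we conclude that
$$
\sum_{k=t}^K(r_k-c_k)\le68\iota M_K+\frac Km+9R+1+mR\le100\iota M_K+\frac Km.
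$$
By the definition of $M_K$, this is (13). The exceptional events have total probability at most $2K^22^{-\Gamma}$. ∎

## Appendix C. Omitted Proofs in Section 5

*Proof of Lemma 5.3.* Fix $h$ and suppress it. Let
$$
X_l=\mathbf 1\{l\text{ has type }0\}\,z_l(S_{l,h})z_l(S_{l,h})^\top,\qquad \widehat\Sigma_k=\sum_{l<k}X_l.
$$
Then $0\preceq X_l\preceq I_d$, $\ \Lambda_k=\Gamma I_d+\widehat\Sigma_k$, and $\Sigma_k=\sum_{l<k}\mathbb E[X_l\mid\mathcal F_{l-1}]$.

**The matrix bound.** For a fixed symmetric matrix $T$ and a bounded random symmetric matrix $X$, Tropp (2012, Corollary 3.3) shows that
$$
\mathbb E\operatorname{tr}\exp(T+X)\le\operatorname{tr}\exp(T+\log\mathbb Ee^X).
$$
Since $e^{-X_l}\preceq I_d-X_l/2$, we have $\log\mathbb E[e^{-X_l}\mid\mathcal F_{l-1}]\preceq-\frac12\mathbb E[X_l\mid\mathcal F_{l-1}]$. Thus $\operatorname{tr}\exp(\Sigma_k/2-\widehat\Sigma_k)$ is a nonnegative supermartingale starting at $d$. By Ville's inequality it stays below $e^\Gamma$, except with probability $de^{-\Gamma}$. This gives $\Sigma_k\preceq2\Lambda_k$ for all $k$.

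**The bias bound.** Every $q_{k,h}$ belongs to the deterministic set
$$
\mathcal Q=\big\{q:\ \|q\|_2\le R\sqrt d,\ \ |(\phi(s,a)-\phi(s,a'))^\top q|\le R\ \text{ for all }s\in\mathcal S_h,\ a,a'\in\mathcal A\big\}.
$$
Fix $q\in\mathcal Q$ and $y\in\mathbb R^d$, and let $\xi_l=-y^\top X_lq/R$. Then $\xi_l^2\le y^\top X_ly$. We use a self-normalized supermartingale in the manner of Bercu and Touati (2008). The inequality $e^{\xi-\xi^2/2}\le1+\xi+\xi^2/2$ holds for all real $\xi$, so
$$
\exp\sum_{l<k}\Big(\xi_l-\tfrac12\xi_l^2-\mathbb E\big[\xi_l+\tfrac12\xi_l^2\mid\mathcal F_{l-1}\big]\Big)
$$
is a supermartingale. Hence, for any $\lambda>0$, except with probability $e^{-\lambda}$,
$$
\frac1Ry^\top(\Sigma_k-\widehat\Sigma_k)q\le\frac12y^\top(\Sigma_k+\widehat\Sigma_k)y+\lambda\qquad\text{for all }k. \tag{22}
$$

On $\{\|y\|_2\le K\sqrt d\}\times\mathcal Q$, both sides of (22) are Lipschitz in $(y,q)$, with constants polynomial in $d$ and $K$. This set has a net of log-cardinality $O(d\Gamma)$ on which the discretization error is at most 1. By a union bound, except with probability $e^{-\Gamma}$, inequality (22) holds on the whole set with $\lambda=O(d\Gamma)$.

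Take $q=q_{k,h}$, $w=(\Sigma_k-\widehat\Sigma_k)q/R$ and $y=\Lambda_k^{-1}w/3$, which satisfies $\|y\|_2\le K\sqrt d$. Since $\Sigma_k+\widehat\Sigma_k\preceq3\Lambda_k$, (22) gives $\|w\|^2_{\Lambda_k^{-1}}\le6\lambda$. Therefore
$$
\|(\Sigma_k-\Lambda_k)q\|_{\Lambda_k^{-1}}\le R\sqrt{6\lambda}+\sqrt\Gamma\,\|q\|_2=O(R\sqrt{d\Gamma}).
$$
Over all layers, the failure probability is at most $H(d+1)e^{-\Gamma}\le\delta/4$. ∎
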